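# Exponentially Accurate Low Rank Approximations from One Bit per Entry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Achlioptas and McSherry showed that an $m\times n$ matrix with strong spectral features, $m\le n$, can be rounded to a matrix with entries $\pm b$ without greatly changing its optimal rank $k$ approximation. They round the entries independently, which moves that approximation by order $b\sqrt n$. We ask how accurate the *best* rounding is. For all but a small fraction of the possible leading singular subspaces, and for $k$ up to a small power of $m$, we prove that the answer is $b\,2^{-\Theta(m/k)}$. Thus sign matrices, decoded by the truncated SVD, attain the counting bound up to a constant in the exponent. The rounding noise still has 2-norm $O(b\sqrt n)$. For worst-case subspaces the optimal error is only polynomially small relative to the matrix, and we determine its order. The main result is an existence theorem. Its proof solves a subset sum problem in every row and every column simultaneously.

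## 1 Introduction

The optimal rank $k$ approximation $A_k$ of an $m\times n$ matrix $A$, where $m\le n$, is obtained by truncating its Singular Value Decomposition. It is described by fewer than $2kn$ numbers, so most of the information in the $mn$ entries of $A$ is irrelevant to it.

Achlioptas and McSherry [1] used this redundancy to quantize $A$ to one bit per entry. They replace each entry, independently and without bias, by $+b$ or $-b$. The result is $\widehat A=A+N$ with $\|N\|_2=O(b\sqrt n)$. When the leading singular values of $A$ are well above $b\sqrt n$, the matrix $\widehat A_k$ is a good substitute for $A_k$.

How close to $A_k$ can $\widehat A_k$ be if the signs are chosen as well as possible? A sign matrix holds about $m/k$ bits for each parameter of $A_k$, so counting permits an error of $2^{-\Theta(m/k)}$. Independent rounding delivers only $O(\log m)$ correct bits per parameter. It is not clear that the other bits can be put to use, since we have no freedom to design the decoder. The singular vectors of the sign matrix must themselves agree with those of $A$.

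Our main contribution is to show that the counting bound has the right order for typical singular vectors. Write $A_k=U\Sigma V^T$. We will see that the error is governed by $U^TN$ and $NV$. Either one of these alone is easy to make small.

**Example:** Let $k=1$ and let $V=v$ be a random unit vector. Choosing row $i$ of $\widehat A$ to make $(Nv)_i$ small is a subset sum problem with $n$ random weights. Such problems have solutions with exponentially small error [14, 16], and different rows can be treated separately. However, this fixes every sign, and nothing has been done about $U^TN$. Repairing the columns in the same way destroys the rows.

Each entry lies in a row and in a column, so the two families of subset sum problems have to be solved together. Moreover, all rows share one set of weights and all columns share another. We must therefore balance $mn$ vectors that are generated by only $k(m+n)$ random numbers.

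### 1.1 Statement of Results

We write $\|M\|_2$ for the 2-norm, $\|M\|_F$ for the Frobenius norm, $\|M\|_\infty$ for the largest absolute entry, and $|x|$ for the Euclidean length of a vector. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $\Delta=\sigma_k-\sigma_{k+1}$. Ties in a truncated SVD may be broken arbitrarily. A *frame* is a matrix with $k$ orthonormal columns, and random frames are uniformly distributed. Throughout, $m\le n$.

We first identify the part of the noise that matters.

**Lemma 1.** *Let $A_k=U\Sigma V^T$ with $\sigma_k>0$, let $\widehat A=A+N$, and put $\eta=\max\{\|U^TN\|_2,\|NV\|_2\}$. Then*
$$\|\widehat A_k-A_k\|_2\ \ge\ \eta/3 .$$
*If $\Delta>0$ and $\|N\|_2\le\Delta/4$, then also $\|\widehat A_k-A_k\|_2\le 3\eta\,\sigma_k/\Delta$.*

For a sense of scale, suppose that $\|A\|_\infty\le(1-\varepsilon)b$. Under independent unbiased rounding every entry of $N$ has variance at least $\varepsilon b^2$. Lemma 1 then gives
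$$\mathbf E\,\|\widehat A_k-A_k\|_2^2\ \ge\ \varepsilon b^2n/9. \tag{1}$$

Our main result keeps $\|N\|_2$ of the same order as independent rounding does, while making $\eta$ exponentially small.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds for $C\le m\le n$ and $1\le k\le m^{1/250}$. Let $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$ be independent random frames. With probability at least $1-n\exp(-m^{1/250})$, for every $b>0$ and every $A$ with $\|A\|_\infty\le(1-\varepsilon)b$, there is a matrix $\widehat A=A+N\in\{-b,+b\}^{m\times n}$ such that:*

1. *$\|N\|_2\le Cb\sqrt n$, and both $\|U^TN\|_F$ and $\|NV\|_F$ are at most $b\,2^{-cm/k}$.*
2. *If $U$ and $V$ span the leading left and right singular subspaces of $A$, and $\Delta\ge4Cb\sqrt n$, then*
$$\|\widehat A_k-A_k\|_F\ \le\ b\,2^{-cm/k}.$$

The matrix $A$ is chosen after $U$ and $V$, and it need not have low rank.

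**Remark 1.** *Take $A=uv^T$ for independent random unit vectors $u,v\in\mathbb R^n$, and $b=2\|A\|_\infty$, which is $O(\log n/n)$ with high probability. It follows that, with probability tending to one, some $n\times n$ matrix of $\pm1$'s has its leading left and right singular vectors within $2^{-\Omega(n)}$ of $u$ and $v$.*

Our second result shows that the exponent has the right order, even if $b$ may be tuned to $A$.

**Theorem 2.** *Let $k\le\min\{m,n/2\}$ and let $U,V$ be independent random frames. With probability at least $1-2^{-mn}$, every $A$ with $A_k=U\Sigma V^T$, every $b>0$ and every $\widehat A\in\{-b,+b\}^{m\times n}$ satisfy*
$$\|\widehat A_k-A_k\|_2\ \ge\ \tfrac19\,\sigma_k\,2^{-4m/k}.$$

Finally, some subspaces must be excluded from Theorem 1. In the worst case the optimal error is of order $b^2n/\Delta$.

**Theorem 3.** *There is an absolute constant $C$ such that:*

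1. *Given $A$ with $\|A\|_\infty\le b$, a randomized polynomial time algorithm finds $\widehat A\in\{-b,+b\}^{m\times n}$ such that, with probability at least $1-e^{-n}$, we have $\|\widehat A_k-A_k\|_2\le Cb^2n/\Delta$ for all $k$ with $\Delta\ge Cb\sqrt n$.*
2. *For each odd $t\le m$ there is a rank one matrix $A$, with $\|A\|_\infty=b/2$ and $\Delta=\sigma_1=b\sqrt{tn}/2$, such that $\|\widehat A_1-A\|_2\ge b^2n/(12\Delta)$ for all $\widehat A\in\{-b,+b\}^{m\times n}$.*

### 1.2 Related Work

Decoding a one-bit matrix by the truncated SVD is due to [1]. Later work sharpened the perturbation theory for random noise [18] and studied other decoders for independent one-bit observations [6]. Lemma 1 is a variant of Wedin's theorem [23].

Correlating the quantization errors is the principle of noise shaping. It gives exponential accuracy for bandlimited signals, as shown by Güntürk [10]. Lybrand and Saab [17] applied it to dense random measurements of low rank matrices. Adaptive thresholds give exponential accuracy from such measurements, both for sparse vectors [3] and for low rank matrices [7].

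Exponentially small signed sums of random numbers were established by Karmarkar, Karp, Lueker and Odlyzko [14], and for all targets by Lueker [16]. Costello [5] and Turner, Meka and Rigollet [21] treated vectors. These results concern independent summands.

We prove existence by Fourier inversion, following the counting of matrices with given line sums [4], the work of Kuperberg, Lovett and Peled [15], and its adaptations to discrepancy [8, 12]. Bounding a characteristic function by that of a lazy random walk is a device familiar from Kahn, Komlós and Szemerédi [13]. For coarse rounding we use the Gram–Schmidt walk [2], with the augmented vectors of Harshaw, Sävje, Spielman and Zhang [11]. The first part of Theorem 3 is a direct application of that method. Our main new ingredient is the control of exponentially high frequencies in Theorem 4.

### 1.3 Paper Outline

We prove Lemma 1 in Section 2. Section 3 establishes a Fourier estimate for random subspaces, and Section 4 uses it to prove Theorem 1. Section 5 proves Theorems 2 and 3. We compare our bounds with earlier ones in Section 6 and discuss their limitations in Section 7.

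## 2 Proof of Lemma 1

Let $X=\widehat A_k-A_k$ and $\widehat A_\perp=\widehat A-\widehat A_k$. Let $P$ and $Q$ project onto the orthogonal complements of the column and row spaces of $\widehat A_k$. Then $\widehat A_\perp=P\widehat A=\widehat AQ$, and
$$XV=NV-\widehat A_\perp QV. \tag{2}$$

For the lower bound, $\|QV\Sigma\|_2=\|A_kQ\|_2=\|XQ\|_2$, so $\|QV\|_2\le\min\{1,\|X\|_2/\sigma_k\}$. Also $\|\widehat A_\perp\|_2\le\sigma_k(\widehat A_k)\le\sigma_k+\|X\|_2$. Thus (2) gives $\|NV\|_2\le3\|X\|_2$. Transposing gives the same bound for $U^TN$.

For the upper bound, Weyl's inequality gives $\kappa:=\|\widehat A_\perp\|_2/\sigma_k\le1-3\Delta/(4\sigma_k)$. Applying $P$ to $U\Sigma=\widehat AV-NV$ yields
$$\|PU\Sigma\|_2\le\kappa\|QV\Sigma\|_2+\eta .$$
By symmetry the same inequality holds with the two norms exchanged. Hence both are at most
$$\eta':=\frac{\eta}{1-\kappa}\le\frac{4\sigma_k\eta}{3\Delta}\le\frac{\sigma_k}3 .$$
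Now (2) gives $\|XV\|_2\le\eta+\kappa\eta'=\eta'$, and likewise $\|U^TX\|_2\le\eta'$.

Write $X$ in block form, in orthonormal bases extending $U$ and $V$. The blocks $X_{11},X_{12},X_{21}$ have norm at most $\eta'$. Since $\widehat A_k$ has rank $k$, we have $X_{22}=X_{21}(\Sigma+X_{11})^{-1}X_{12}$, whose norm is also at most $\eta'$. Therefore $\|X\|_2\le2\eta'\le3\eta\sigma_k/\Delta$. □

## 3 Random Subspaces

We will round $A$ in blocks of size $p\times q$. In this section and the next, $a=\varepsilon/2$, and
$$Kp\le q\le5Kp,\qquad h=p^{1/200},\qquad k\le h,\qquad R=e^{\rho p/k},\qquad r=p-k .$$
Here $\rho\le1/3$ is a small constant, fixed in Lemmas 2 and 3, and $K\ge4$ is a large constant, fixed in Lemma 5. All constants depend only on $a$, and those chosen before $K$ do not depend on it. We always take $p$ sufficiently large, and $o(\cdot)$ is uniform as $p\to\infty$.

Let $U\in\mathbb R^{p\times k}$ and $V\in\mathbb R^{q\times k}$ be frames with rows $u_i$ and $v_j$. Define
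$$T=\{xV^T+Uy^T:\ x\in\mathbb R^{p\times k},\ U^Tx=0,\ y\in\mathbb R^{q\times k}\}. \tag{3}$$
This parametrization is an isometry, so $T$ has dimension $d=k(r+q)$. The orthogonal projection onto $T$ is
$$\Pi N=UU^TN+NVV^T-UU^TNVV^T .$$
Our aim is to make $\Pi N$ small.

For a vector or matrix $\xi$ with entries $\xi_e$, put
$$\phi(t)=1-\tfrac a2\sin^2t,\qquad\Phi(\xi)=\prod_e\phi(\xi_e),\qquad\gamma(\xi)=\exp\Big(-\sum_e\xi_e^2/(2R^2)\Big).$$
For all real $t$,
$$e^{-a\sin^2t}\le\phi(t)\le e^{-(a/2)\sin^2t}\qquad\text{and}\qquad|\log\phi(t)+at^2/2|\le Ct^4. \tag{4}$$
Let $\mu$ be the measure on $T$ with density $\Phi\gamma$. Its Gaussian approximation at the origin has mass $\Omega=(2\pi/a)^{d/2}$.

The function $\Phi$ is periodic, and the cutoff $\gamma$ acts only at the exponentially large scale $R$. So $\mu$ could have mass wherever $T$ passes close to $\pi\mathbb Z^{p\times q}$. We show that for random frames all such mass away from the origin is negligible.

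**Theorem 4.** *Let $U,V$ be independent random frames and let $\tau=3h^{20}/\sqrt p$. With probability at least $1-3e^{-h}$, all rows of $U$ and $V$ have length at most $h/\sqrt p$, and*
$$\mu(T)\le e^{h^{30}}\Omega,\qquad\mu\{\theta:\|\theta\|_\infty>\tau\}\le e^{-h^{31}}\Omega .$$

The proof first integrates out $y$, which has the effect of conditioning each column of a random matrix $W$ to be almost orthogonal to $U$. Averaging over $V$ then shows that large $x$ contribute only when $W$ has small singular values. The probability of that event can be bounded using *low* frequencies alone.

We use two standard facts.

**Fact 1** (see [9, 22]). *Let $G$ be an $s\times j$ standard Gaussian matrix, $j\le s$. Then $\mathbf E\|G\|_2\le\sqrt s+\sqrt j$, and with probability at least $1-2e^{-t^2/2}$ all singular values of $G$ are within $\sqrt j+t$ of $\sqrt s$. The matrix $G(G^TG)^{-1/2}$ is uniformly distributed and independent of $G^TG$. The latter has density proportional to $\det(X)^{(s-j-1)/2}e^{-\operatorname{tr}X/2}$, and its determinant is distributed as a product of independent variables $\chi^2_s,\dots,\chi^2_{s-j+1}$.*

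**Fact 2** (Hanson–Wright; see [19]). *There are absolute constants $c,C>0$ with the following property. If $w$ has independent mean zero coordinates bounded by $2$, and $H$ is symmetric with $\|H\|_2\le c$, then $\mathbf E\exp(w^THw-\mathbf Ew^THw)\le\exp(C\|H\|_F^2)$.*

### 3.1 A Single Row or Column

Let $\omega(\xi)=(\sum_i\sin^2\xi_i)^{1/2}$. It satisfies the triangle inequality, and $\omega(\xi)\le|\xi|$. Call a frame $U$, with either $p$ or $q$ rows, *regular* if its rows have length at most $h/\sqrt p$ and
$$\omega(Uy)^2\ge c_0\min\{|y|^2,p\}\qquad\text{for all }|y|\le R^2 .$$

**Lemma 2.** *If $c_0$ and $\rho$ are small enough, a random frame is regular with probability at least $1-e^{-h}$.*

*Proof.* Write $U=G(G^TG)^{-1/2}$, where $G$ is an $s\times k$ Gaussian matrix and $s\in\{p,q\}$. Except with probability $e^{-ch^2}$, the singular values of $G$ lie in $[\sqrt s/2,2\sqrt s]$ and its rows have length at most $h/2$. This gives the bound on the rows of $U$. Substituting $z=(G^TG)^{-1/2}y$, it remains to show that
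$$\omega(Gz)\ge c\sqrt s\min\{|z|,1\}\qquad\text{for all }|z|\le R^2. \tag{5}$$

If $|z|\le1/s$, the entries of $Gz$ lie in $[-1,1]$, so $\omega(Gz)\ge|Gz|/2$ and (5) holds. For any other fixed $z$, the events $|\sin(Gz)_i|\ge\min\{|z|,1\}/4$ are independent and have probability bounded below by an absolute constant. By Chernoff's bound, (5) fails at $z$ with probability at most $e^{-cs}$.

The set $1/s\le|z|\le R^2$ has an $s^{-2}$-net of size at most $(3R^2s^2)^k\le e^{3\rho p}$. For small $\rho$ we can take a union bound over this net. The function $\omega(Gz)$ is $2\sqrt s$-Lipschitz, so (5) extends to all $z$ after halving $c$. □

Define
$$g_U(\zeta)=\int_{\mathbb R^k}\Phi(\zeta+Uy)\gamma(y)\,dy .$$
Restricting to the unit ball and using (4), we get
$$g_U(\zeta)\ge k^{-k}e^{-2|\zeta|^2-3}. \tag{6}$$

**Lemma 3.** *If $\rho$ is small enough, there is $c_1>0$ such that for every regular $U$, every $h\le\Lambda\le\sqrt p$ and every $|\zeta|\le c_1\Lambda$,*
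$$\int_{|y|>\Lambda}\Phi(\zeta+Uy)\gamma(y)\,dy\ \le\ e^{-c_1\Lambda^2}g_U(\zeta).$$

*Proof.* Take $c_1\le\sqrt{c_0}/2$ and put $c'=ac_0/8$. For $\Lambda<|y|\le R^2$, regularity, the triangle inequality and (4) give $\Phi(\zeta+Uy)\le\exp(-c'\min\{|y|^2,p\})$. Splitting the integral at $|y|=\sqrt p$ and $|y|=R^2$ bounds it by
$$(2\sqrt p)^ke^{-c'\Lambda^2}+(2R^2)^ke^{-c'p}+(4\pi R^2)^{k/2}e^{-R^2/4}.$$
Since $k\log p=o(\Lambda^2)$, this is at most $e^{-c'\Lambda^2/2}$ when $\rho\le c'/8$. The lemma follows from (6) if $c_1+2c_1^2\le c'/4$. □

For $|y|\le h$ we have $\sum_i(Uy)_i^4\le h^6/p$. So Lemma 3 and (4) also give
$$g_U(0)\le(1+o(1))(2\pi/a)^{k/2}. \tag{7}$$

### 3.2 Conditioned Columns

Fix a regular frame $U\in\mathbb R^{p\times k}$. Let $w\in\{0,\pm2\}^p$ have independent coordinates, each taking each of the values $\pm2$ with probability $a/8$. The coordinates have variance $a$, and $w$ has characteristic function $\Phi$. Let $\nu$ be the probability distribution obtained by reweighting the law of $w$ by $\exp(-R^2|U^Tw|^2/2)$. Evaluating the Gaussian integral in the definition of $g_U$ shows that the characteristic function of $\nu$ is
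$$\widehat\nu(\zeta)=g_U(\zeta)/g_U(0)\in[0,1]. \tag{8}$$

This reweighting is severe, but quadratic forms on the complement of $U$ still have thin lower tails.

**Lemma 4.** *There is $c_2>0$ such that the following holds. Let $H$ be positive semidefinite with $HU=0$ and $\|H\|_2\le c_2$, and let $t=\operatorname{tr}H$.*

1. *If $t\le h^{10}$, then $\mathbf E_\nu e^{-w^THw/2}\le(1+o(1))\exp(-at/2+C\|H\|_F^2)$.*
2. *In all cases, $\mathbf E_\nu e^{-w^THw/2}\le(1+o(1))e^{-at/8}$.*

*Proof.* Let $\zeta$ be a centered Gaussian vector with covariance $H$. Then $U^T\zeta=0$, and the quantity to be bounded equals $\mathbf E\widehat\nu(\zeta)$. For small $c_2$, Fact 2 applied to the original law of $w$ gives, for every fixed $\xi$,
$$\mathbf E\Phi(\zeta+\xi)=\mathbf E\big[e^{i\langle\xi,w\rangle}e^{-w^THw/2}\big]\le e^{-at/2+C\|H\|_F^2}\le e^{-at/4}. \tag{9}$$
Also $\mathbf Ee^{|\zeta|^2/4}\le e^{t/2}$, so
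$$\Pr[|\zeta|>s]\le e^{t/2-s^2/4}. \tag{10}$$

For the first part, (10) shows that $|\zeta|>h^6$ contributes $o(e^{-at/2})$. If $|\zeta|\le h^6$, Lemma 3 lets us restrict the integral $g_U(\zeta)$ to $|y|\le h^7$, at the cost of a factor $1+o(1)$. The function $f=-\log\phi$ has $f(0)=0$, $f''(0)=a$ and bounded third derivative. Hence
$$|f(s+s')-f(s)-f(s')-ass'|\le C|ss'|(|s|+|s'|).$$
We sum this over the coordinates of $\zeta$ and $Uy$. Since $\langle\zeta,Uy\rangle=0$ and $\|Uy\|_\infty\le h^8/\sqrt p$, we obtain
$$\Phi(\zeta+Uy)\le e^{Ch^{21}/\sqrt p}\,\Phi(\zeta)\Phi(Uy).$$
Thus $\widehat\nu(\zeta)\le(1+o(1))\Phi(\zeta)$, and (9) proves the first part.

For the second part we may now assume $t>h^{10}$. Take $c_2\le c_1^2/6$. Since $t\le c_2p$, (10) shows that $|\zeta|>c_1\sqrt p$ has probability at most $e^{-t}$. For the other $\zeta$ we apply Lemma 3 with $\Lambda=\sqrt p$. Using (6) and (9),
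$$\mathbf E\widehat\nu(\zeta)\le e^{-t}+2e^3k^k(2\sqrt p)^ke^{-at/4}\le e^{-at/8}.\qquad\square$$

Identify the orthogonal complement of the columns of $U$ with $\mathbb R^r$. Let $W$ be the $r\times q$ matrix whose columns are independent samples from $\nu$, projected onto this complement. Note that $\|W\|_F^2\le4pq$.

**Lemma 5.** *There is $\delta>0$ such that, for $K$ large enough, the number $J$ of singular values of $W$ that are at most $\delta\sqrt q$ satisfies $\Pr[J\ge j]\le e^{-10jp}$ for all $j\ge1$.*

*Proof.* Let $j\le r$, and let $x$ be a fixed $r\times j$ matrix with singular values in $[1/2,2]$. Apply the second part of Lemma 4 to each column, with $H=c_2xx^T/4$. Markov's inequality gives a constant $c_3>0$ for which
$$\Pr\big[\|x^TW\|_F^2\le c_3jq\big]\le e^{-c_3jq}. \tag{11}$$
Let $\mathcal X(W)$ be the set of all $x$ with singular values in $[1/2,2]$ and $\|x^TW\|_F^2\le c_3jq$. Choose $\delta\le1/16$ with $24\delta^2\le c_3$. Let $Z$ be an $r\times j$ matrix of independent $N(0,\delta^2/r)$ entries. By (11),
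$$\mathbf E_W\Pr_Z[Z\in\mathcal X(W)]\le e^{-c_3jq}. \tag{12}$$

Suppose that $J\ge j$. Then some $r\times j$ matrix $F$ with orthonormal columns has $\|F^TW\|_F^2\le\delta^2jq$. We have $\mathbf E\|Z\|_2\le2\delta$ and
$$\mathbf E_Z\|(F+Z)^TW\|_F^2\le\delta^2jq+j\delta^2\cdot4pq/r\le6\delta^2jq .$$
Two uses of Markov's inequality give $\Pr_Z[F+Z\in\mathcal X(W)]\ge1/2$. The density of $F+Z$ with respect to the law of $Z$ has second moment $e^{jr/\delta^2}$. By Cauchy–Schwarz, $\Pr_Z[Z\in\mathcal X(W)]\ge\frac14e^{-jr/\delta^2}$.

Comparing with (12) gives $\Pr[J\ge j]\le4\exp(jp/\delta^2-c_3jq)$. As $q\ge Kp$, this suffices for large $K$. □

We also need to compare a determinant with its Gaussian counterpart. A loss of a constant factor in each of the $rk$ dimensions of $x$ would overwhelm Lemma 5, so the comparison has to be precise. For an $r\times q$ standard Gaussian matrix $G$, put
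$$\beta_s=\mathbf E\det(GG^T)^{-s/2}.$$

**Lemma 6.** *Let $\lambda=p/h^2$. Then $\mathbf E\det(WW^T+\lambda I)^{-k}\le e^{o(p)}a^{-rk}\beta_k^2$.*

*Proof.* Fix $L\succeq\lambda I$ and let $w$ be a column of $W$. Let $s$ have the Gamma distribution with shape $k$ and scale $1$, so that $(1+t)^{-k}=\mathbf E_se^{-st}$.

If $s\le h^4$, then $H=2sL^{-1}$ has trace at most $2h^6$ and $\|H\|_F^2\le4h^{12}/p$, so the first part of Lemma 4 applies. The probability that $s>h^4$ is at most $2^ke^{-h^4/2}$. This is negligible compared with $(1+a\operatorname{tr}L^{-1})^{-k}\ge(1+h^2)^{-h}$. Hence
$$\mathbf E(1+w^TL^{-1}w)^{-k}\le(1+o(1))(1+a\operatorname{tr}L^{-1})^{-k}\le(1+o(1))\,\mathbf E(1+a\xi^TL^{-1}\xi)^{-k},$$
where $\xi$ is a standard Gaussian vector and the last step is Jensen's inequality.

Since $\det(L+ww^T)=\det(L)(1+w^TL^{-1}w)$, we may replace the columns of $W$ one at a time by those of $\sqrt a\,G$. This gives
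$$\mathbf E\det(WW^T+\lambda I)^{-k}\le(1+o(1))^q\,a^{-rk}\beta_{2k}.$$
Finally, Fact 1 and the bound $(\log\Gamma)''(t)\le2/t$ for $t\ge1$ give
$$\frac{\beta_{2k}}{\beta_k^2}=\prod_{j=q-r+1}^q\frac{\Gamma(j/2-k)\,\Gamma(j/2)}{\Gamma(j/2-k/2)^2}\le e^{2k^2}=e^{o(p)}.\qquad\square$$

### 3.3 High Frequencies

**Lemma 7.** *For a fixed regular $U$ and a random frame $V$, in the coordinates (3),*
$$\mathbf E_V\,\mu\{\|x\|_F^2>h^2p\}\le e^{-3p}\,\Omega .$$

*Proof.* Column $j$ of $xV^T+Uy^T$ is $xv_j+Uy_j$, where $y_j$ is row $j$ of $y$. Integrating out $y$ and using (8), the measure in question equals $g_U(0)^qF(V)$, where
$$F(V)=\int_{\|x\|_F^2>h^2p}\ \prod_{j=1}^q\widehat\nu(xv_j)\,\gamma(x)\,dx$$
and $x$ ranges over $\mathbb R^{r\times k}$. By (7), it suffices to prove that
$$\mathbf EF(V)\le e^{-4p+o(p)}(2\pi/a)^{rk/2}. \tag{13}$$

Let $Y$ be a $q\times k$ standard Gaussian matrix with rows $Y_j$, and write $Y=VM$ with $M=(Y^TY)^{1/2}$. We claim that
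$$\mathbf E\det(M)^{-r}=\beta_k. \tag{14}$$
To see this, take $G$ independent of $Y$ and compute $\mathbf E\exp(i\operatorname{tr}z^TGY)$ by averaging first over either matrix. This gives $\mathbf Ee^{-\|zY^T\|_F^2/2}=\mathbf Ee^{-\|z^TG\|_F^2/2}$. Integrating over $z\in\mathbb R^{r\times k}$ proves (14).

Let $\mathcal M$ be the event that all singular values of $M$ lie in $[1,2\sqrt q]$. By Fact 1, reweighting the law of $Y^TY$ by $\det(M)^{-r}$ amounts to replacing $q$ by $q-r$. Under the reweighted law $\mathcal M$ has probability at least $1/2$. Thus $\mathbf E[\mathbf 1_{\mathcal M}\det(M)^{-r}]\ge\beta_k/2$.

Substitute $x=zM$ in $F(V)$. Since $\widehat\nu\ge0$,
$$\mathbf 1_{\mathcal M}\det(M)^{-r}F(V)\le\int_{\|z\|_F^2>h^2p/(4q)}\ \prod_j\widehat\nu(zY_j)\,\gamma(z)\,dz .$$
Now $M$ and $V$ are independent, the rows $Y_j$ are independent, and $\mathbf E\widehat\nu(zY_j)=\mathbf E_\nu e^{-|z^Tw|^2/2}$. Taking expectations gives
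$$\mathbf EF(V)\le\frac2{\beta_k}\mathbf E\Psi(W),\qquad\Psi(W)=\int_{\|z\|_F^2>h^2p/(4q)}e^{-\|z^TW\|_F^2/2}\,\gamma(z)\,dz. \tag{15}$$

If $J=0$, then $\|z^TW\|_F^2\ge\delta^2q\|z\|_F^2$. Jensen's inequality and Fact 1 give $\beta_k\ge q^{-rk/2}$. Since $rk\le hp$,
$$\Psi(W)\le e^{-\delta^2h^2p/16}\Big(\frac{4\pi}{\delta^2q}\Big)^{rk/2}\le e^{-4p}\beta_k. \tag{16}$$

If $J\ge1$, we integrate over all $z$ to get $\Psi(W)\le(2\pi)^{rk/2}\det(WW^T+R^{-2}I)^{-k/2}$. The ratio $(\sigma^2+\lambda)/(\sigma^2+R^{-2})$ is at most $\lambda R^2$ for each of the $J$ small singular values $\sigma$. For the others it is at most $1+\lambda/(\delta^2q)$. Since $(\lambda R^2)^k\le e^p$ and $k\lambda=o(p)$,
$$\Psi(W)\le e^{o(p)}(2\pi)^{rk/2}\,e^{Jp/2}\det(WW^T+\lambda I)^{-k/2}.$$
By Cauchy–Schwarz and Lemmas 5 and 6,
$$\mathbf E[\Psi(W)\mathbf 1_{J\ge1}]\le e^{o(p)}(2\pi/a)^{rk/2}\beta_k\Big(\sum_{j\ge1}e^{-9jp}\Big)^{1/2}. \tag{17}$$
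Inserting (16) and (17) in (15) proves (13). □

### 3.4 Proof of Theorem 4

By Lemmas 2 and 7 and Markov's inequality, with probability at least $1-3e^{-h}$ both frames are regular and $\mu\{\|x\|_F^2>h^2p\}\le e^{-2p}\Omega$. Assume that this holds.

Let $E_e$ be the matrix unit at position $e=(i,j)$, and put $\ell=2h^2/p$. Then
$$\|\Pi E_e\|_F^2\le|u_i|^2+|v_j|^2\le\ell,\qquad\sum_e\|\Pi E_e\|_F^4\le\ell d\le h^4. \tag{18}$$
Apply (4) and Jensen's inequality under the Gaussian law on $T$ with covariance $\Pi/a$. By (18), this gives $\mu(T)\ge e^{-Ch^4}\Omega\ge e^{-p}\Omega$.

Draw $\theta$ from the probability measure $\mu/\mu(T)$, and let $h^3\le\Lambda\le h^{16}$. Except with probability $e^{-p}$, we have $\|x\|_F\le h\sqrt p$, and hence $|xv_j|\le h^2$ for all $j$. Given $x$, the vector $y_j$ has density proportional to $\Phi(xv_j+Uy_j)\gamma(y_j)$. By Lemma 3, all $|y_j|\le\Lambda$ except with additional probability $qe^{-c_1\Lambda^2}$. In that case $\|\theta\|_F\le h\Lambda\sqrt p$.

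Now use the transposed coordinates $\theta=x'V^T+Uy'^T$, with $V^Ty'=0$. Row $i$ of $\theta$ is $Vx_i'+y'u_i$, and $\|y'\|_F\le\|\theta\|_F$. Condition on any $y'$ with $\|y'\|_F\le h\Lambda\sqrt p$, so that $|y'u_i|\le h^2\Lambda$. Lemma 3, applied to $V$, shows that all $|x_i'|\le h^3\Lambda$ except with probability $pe^{-c_1\Lambda^2}$.

Outside these exceptional events, the identities $\theta=\Pi\theta$, $U^T\theta=y^T$ and $\theta V=x'$ give
$$|\theta_{ij}|\le|u_i||y_j|+|x_i'||v_j|+|u_i||v_j|\,\|\theta\|_F\le3h^4\Lambda/\sqrt p .$$
Therefore
$$\mu\{\|\theta\|_\infty>3h^4\Lambda/\sqrt p\}\le e^{-c_1\Lambda^2/2}\mu(T). \tag{19}$$

Take $\Lambda=h^3$. At least half of the mass of $\mu$ lies where $\|\theta\|_\infty\le3h^7/\sqrt p$. There, (4) gives $\Phi(\theta)\le\exp(h^{29}-a\|\theta\|_F^2/2)$. So $\mu(T)\le2e^{h^{29}}\Omega$, which proves the first bound. Taking $\Lambda=h^{16}$ in (19) proves the second. □

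## 4 Dependent Quantization

Fix frames satisfying the conclusion of Theorem 4, and hence (18). Let $b=1$, and let $A$ be any $p\times q$ matrix with $\|A\|_\infty\le1-2a$.

We round $A$ in two stages. The first reserves a fraction of about $a$ of the entries and rounds the others, leaving a polynomially bounded error in $T$. The second uses the reserved entries to cancel that error. We need two more facts.

**Fact 3** (Gram–Schmidt walk [2]). *Given vectors $z_e$ of length at most $1$ and numbers $t_e\in[-1,1]$, a randomized polynomial time algorithm outputs signs $s_e$ such that $Z=\sum_e(s_e-t_e)z_e$ satisfies $\mathbf Ee^{\langle\xi,Z\rangle}\le e^{20|\xi|^2}$ for all $\xi$.*

**Fact 4.** *Suppose that a random matrix $Z$ has at most $n$ rows and at most $n$ columns, and that $\mathbf Ee^{\langle H,Z\rangle}\le\exp(s^2\|H\|_F^2+n)$ for all $H$. Then $\|Z\|_2\le Cs\sqrt n$ with probability at least $1-e^{-3n}$, where $C$ is absolute.*

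Fact 4 follows from Chernoff's bound and a union bound over $1/4$-nets of the two unit spheres [22].

### 4.1 Coarse Rounding

For a mask $D\in\{0,1\}^{p\times q}$, write $D\circ M$ for the entrywise product. Let $\mathcal D$ be the operator $\theta\mapsto\Pi(D\circ\theta)$ on $T$. Put
$$\Phi_D(\theta)=\prod_{e:\,D_e=1}\big(1-\tfrac12\sin^2\theta_e\big),$$
and let $\mu_D$ be the measure on $T$ with density $\Phi_D\gamma$.

**Lemma 8.** *There are a mask $D$ and a matrix $S^0$, with entries $0$ where $D_e=1$ and $\pm1$ elsewhere, such that:*

1. *$\mathcal D\succeq(a/2)I$ and $\det\mathcal D\le a^de^{h^3/a}$.*
2. *$\mu_D(T)\le10e^{h^{30}}\Omega$ and $\mu_D\{\|\theta\|_\infty>\tau\}\le10e^{-h^{31}}\Omega$.*
3. *$\|S^0-A\|_2\le C\sqrt q$ and $\|\Pi(S^0-A)\|_F\le h^5$.*

*Proof.* Let the entries of $D$ be independent with mean $a$. Then $\mathbf E\Phi_D=\Phi$, so the second claim holds with probability at least $4/5$.

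The operator $\mathcal D-aI=\sum_e(D_e-a)(\Pi E_e)\otimes(\Pi E_e)$ is a sum of independent centered terms. By (18), each term has norm at most $\ell$, and so does the sum of their expected squares. The matrix Bernstein inequality [20] therefore gives
$$\Pr[\|\mathcal D-aI\|_2\ge t]\le2d\exp\big(-t^2/(2\ell+2\ell t/3)\big).$$
Also, $\operatorname{tr}\mathcal D$ has mean $ad$ and variance at most $h^4$. Thus, with probability $1-o(1)$,
$$\|\mathcal D-aI\|_2\le h^2/\sqrt p\qquad\text{and}\qquad\operatorname{tr}\mathcal D\le ad+h^3. \tag{20}$$
These imply the first claim, since $\det\mathcal D\le(\operatorname{tr}\mathcal D/d)^d$.

Let $D'$ have entries $(D_e-a)/(1-a)$. They are independent, have mean zero and are bounded by $1$. Put $\Xi=\Pi(D'\circ A)$, so that $\Xi_e=\langle\Pi E_e,D'\circ A\rangle$. By Fact 4, Hoeffding's inequality and (18), with probability $1-o(1)$,
$$\|D'\|_2\le C\sqrt q,\qquad\|D'\circ A\|_2\le C\sqrt q,\qquad\|\Xi\|_\infty\le h^2/\sqrt p .$$
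Fix $D$ with all these properties, and define
$$A'=(A+\Xi)-D'\circ(A+\Xi).$$
This matrix vanishes where $D_e=1$. Elsewhere its entries are $(A_e+\Xi_e)/(1-a)\in[-1,1]$. By (20),
$$\|\Pi(A'-A)\|_F=\frac{\|(\mathcal D-aI)\Xi\|_F}{1-a}\le2h^4\sqrt{q/p}.$$

To bound $\|A'-A\|_2$, note first that $\|\Xi\|_2\le3\|D'\circ A\|_2$. Next, $\Xi$ has rank at most $2k$. Choose among its rows a basis of its row space with maximum volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. It follows that $\|D'\circ\Xi\|_2\le2k\|\Xi\|_\infty\|D'\|_2\le\sqrt q$. Hence $\|A'-A\|_2\le C\sqrt q$.

Finally, round the entries of $A'$ with $D_e=0$ by Fact 3, using the vectors $(E_e,\ell^{-1/2}\Pi E_e)/\sqrt2$. Call the result $S^0$. Fact 4 gives $\|S^0-A'\|_2\le C\sqrt q$ with probability $1-o(1)$. Moreover, $\mathbf E\|\Pi(S^0-A')\|_F^2\le80\ell d\le80h^4$. Some outcome therefore satisfies the third claim. □

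### 4.2 Fine Rounding

**Lemma 9.** *There is $\widehat A\in\{-1,+1\}^{p\times q}$ with $\|\widehat A-A\|_2\le C\sqrt q$ and $\|\Pi(\widehat A-A)\|_F\le R^{-1/2}$.*

*Proof.* Take $D$ and $S^0$ from Lemma 8, and put
$$B=D\circ\big(\mathcal D^{-1}\Pi(A-S^0)\big).$$
Then $\Pi B=\Pi(A-S^0)$ and $\|B\|_F\le h^6$. By (18), $\|B\|_\infty\le\sqrt\ell\,h^6<1$.

Let $S$ have independent $\pm1$ entries with means $B_e$ where $D_e=1$, and zeros elsewhere. Then $\widehat A=S^0+S$ is a sign matrix, and $\Pi(\widehat A-A)=\Pi(S-B)$. We give $S$ the weight
$$\mathcal W(S)=(2\pi R^2)^{d/2}e^{-R^2\|\Pi(S-B)\|_F^2/2}=\int_Te^{i\langle\theta,S-B\rangle}\gamma(\theta)\,d\theta. \tag{21}$$
We will bound $\mathbf E\mathcal W$ from below, and then show that a sample from the reweighted law has both required properties.

For a sign $s$ with mean $\beta$, and real $u$ and $t$, direct calculation gives
$$|\mathbf Ee^{(u+it)s}|^2=(1-\beta^2)\cos^2t+(\sinh u+\beta\cosh u)^2 .$$
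Since $1-\frac12\sin^2t\ge\max\{|\cos t|,\frac12\}$, the right side is at most
$$(1-\tfrac12\sin^2t)^2(1+8\sinh^2u)(1+8\beta^2).$$
Also $1+8\sinh^2u\le\cosh^{16}u\le e^{8u^2}$. Multiplying over the entries, we get for every real matrix $H$
$$|\mathbf Ee^{\langle H,S\rangle+i\langle\theta,S\rangle}|\le e^{4\|H\|_F^2+4h^{12}}\,\Phi_D(\theta). \tag{22}$$

Write $\chi(\theta)=\mathbf Ee^{i\langle\theta,S-B\rangle}$, so that $\mathbf E\mathcal W=\int_T\chi\gamma$. By (22) and Lemma 8, the region $\|\theta\|_\infty>\tau$ contributes at most $10\exp(4h^{12}-h^{31})\Omega$ in absolute value.

On the remaining region, each factor of $\chi$ has argument $\arctan(B_e\tan\theta_e)-B_e\theta_e$. Its absolute value is at most $|B_e||\theta_e|^3$. The total argument is thus at most $\sqrt{pq}\,h^6\tau^3=O(h^{66}/\sqrt p)=o(1)$. It follows that throughout this region
$$\operatorname{Re}\chi(\theta)\ \ge\ \tfrac12\prod_{D_e=1}\cos\theta_e\ \ge\ \tfrac12\exp\Big(-\tfrac12\langle\theta,\mathcal D\theta\rangle-\sum_e\theta_e^4\Big).$$
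As this is positive, we may restrict further to $\|\theta\|_\infty\le h^2/\sqrt p$. There $\gamma\ge1/2$ and $\sum_e\theta_e^4\le5Kh^8$. Under the Gaussian law with covariance $\mathcal D^{-1}$ each entry has variance at most $2\ell/a$, so this smaller region has probability at least $1/2$. Its contribution is at least
$$\tfrac18e^{-5Kh^8}(2\pi)^{d/2}(\det\mathcal D)^{-1/2}\ge2e^{-h^9}\Omega .$$
Combining the two regions,
$$\mathbf E\mathcal W\ge e^{-h^9}\Omega. \tag{23}$$

Now draw $S$ from its law reweighted by $\mathcal W$. By (21), (23) and $\Omega\ge1$, the event $\|\Pi(S-B)\|_F>R^{-1/2}$ has probability at most $(2\pi R^2)^{d/2}e^{-R/2+h^9}$. This is $o(1)$ because $R\ge e^{\rho p/h}$. By (21), (22), (23) and Lemma 8, the moment generating function of the reweighted law satisfies
$$\frac{\mathbf E[e^{\langle H,S\rangle}\mathcal W]}{\mathbf E\mathcal W}\le10\exp\big(4\|H\|_F^2+4h^{12}+h^{30}+h^9\big)\le\exp\big(4\|H\|_F^2+q\big).$$
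Fact 4 gives $\|S\|_2\le C\sqrt q$ with probability $1-o(1)$. Any $S$ satisfying both bounds proves the lemma. □

### 4.3 Proof of Theorem 1

By scaling we may take $b=1$. We may also assume $n\le\exp(m^{1/250})$, since otherwise there is nothing to prove.

Let $p_0=\lfloor m/(2K)\rfloor$. Partition the rows into sets $\mathcal I$ of sizes between $p_0$ and $2p_0$, and the columns into sets $\mathcal J$ of sizes between $m$ and $2m$. There are at most $3K$ row sets and at most $n/m$ column sets. For large $m$, every block satisfies $Kp\le q\le5Kp$ and $k\le m^{1/250}\le h$.

Let $U_{\mathcal I}$ and $V_{\mathcal J}$ be the corresponding submatrices of $U$ and $V$. Representing $U$ and $V$ by Gaussian matrices shows that the column spaces of $U_{\mathcal I}$ and $V_{\mathcal J}$ are independent and uniformly distributed. The conclusion of Theorem 4 depends only on these spaces. It therefore holds for all blocks, except with probability at most
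$$9K(n/m)\exp(-m^{1/250})\le n\exp(-m^{1/250}).$$
This event does not involve $A$.

Given $A$, apply Lemma 9 to each block. Then
$$\|N\|_2^2\le\sum_{\mathcal I,\mathcal J}\|N_{\mathcal I\mathcal J}\|_2^2\le3KC^2n .$$
Since $\|U_{\mathcal I}\|_2\le1$, we also have
$$\|U^TN\|_F\le\sum_{\mathcal I,\mathcal J}\|U_{\mathcal I}^TN_{\mathcal I\mathcal J}\|_F\le n\,e^{-\rho p_0/(2k)},$$
and the same bound holds for $\|NV\|_F$. As $\log n=o(m/k)$, the first part follows.

For the second part, apply Lemma 1. We have $\sigma_k\le\sqrt{mn}$ and may assume $C\ge1$, so $\sigma_k/\Delta\le\sqrt m$. The matrix $\widehat A_k-A_k$ has rank at most $2k$. The resulting factor $3\sqrt{2km}$ is absorbed by decreasing $c$. □

## 5 Limits of Quantization

*Proof of Theorem 2.* Condition on $U$ and fix a sign matrix $S$. Let $Q$ project onto a $k$-dimensional subspace containing the columns of $S^TU$. If $\widehat A=bS$, then $bS^TU=V\Sigma+N^TU$. By Lemma 1,
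$$\sigma_k\|(I-Q)V\|_2\le\|N^TU\|_2\le3\|\widehat A_k-A_k\|_2. \tag{24}$$

Let $t=\frac13\,2^{-4m/k}$, and represent $V$ by an $n\times k$ Gaussian matrix $G$. If $\|(I-Q)V\|_2\le t$, then $\|(I-Q)G\|_F^2\le2t^2\|QG\|_F^2$. These two squared norms are independent $\chi^2$ variables, with $k(n-k)$ and $k^2$ degrees of freedom. The probability of this event is therefore at most
$$\mathbf E\exp\Big(\frac{\|QG\|_F^2}4-\frac{\|(I-Q)G\|_F^2}{8t^2}\Big)\le2^{k^2/2}(2t)^{k(n-k)}\le(3t)^{k(n-k)}\le2^{-2mn}.$$
A union bound over the $2^{mn}$ choices of $S$, together with (24), proves the theorem. □

*Proof of Theorem 3.* Take $b=1$. For the first part, round $A$ by Fact 3 with the vectors
$$\tfrac1{\sqrt3}\big(E_e,\ A^TE_e/\sqrt n,\ E_eA^T/\sqrt n\big).$$
They have length at most $1$, because the rows and columns of $A$ have length at most $\sqrt n$. By Fact 4, with probability at least $1-3e^{-3n}$ we have $\|N\|_2=O(\sqrt n)$, $\|A^TN\|_2=O(n)$ and $\|NA^T\|_2=O(n)$. For every $k$,
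$$\sigma_k\|U^TN\|_2\le\|A^TN\|_2\qquad\text{and}\qquad\sigma_k\|NV\|_2\le\|NA^T\|_2 .$$
The upper bound in Lemma 1 now gives the claim.

For the second part, let $A$ have entries $1/2$ in its first $t$ rows and zeros elsewhere. Its left singular vector $u$ equals $1/\sqrt t$ on those rows. For any sign matrix $\widehat A$, each entry of $\sqrt t\,u^TN$ is an integer minus $t/2$. Since $t$ is odd, $|u^TN|\ge\frac12\sqrt{n/t}=n/(4\sigma_1)$. The lower bound in Lemma 1 completes the proof. □

## 6 Comparison with Related Work

Suppose that $\|A\|_\infty\le b/2$, that $\sigma_{k+1}\le\sigma_k/2$, and that $\sigma_k\ge Cb\sqrt n$, with $k$ and $n$ in the range of Theorem 1. The results compare as follows.

| Rounding | Singular subspaces | Order of $\Vert\widehat A_k-A_k\Vert_2$ |
|---|---|---|
| Independent [1] | any | $b\sqrt n$ |
| Best possible (Theorem 3) | worst case over $A$ and $k$ | $b^2n/\sigma_k$ |
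| Best possible (Theorems 1 and 2) | typical | $b\,2^{-\Theta(m/k)}$ |

By (1), no sharper perturbation analysis can improve the first row. The third row uses the same alphabet and the same decoder, and its noise has a 2-norm of the same order.

In the language of noise shaping, the oversampling ratio of our problem is $mn/(k(m+n))=\Theta(m/k)$. Lybrand and Saab [17] obtain an error that decays exponentially in the square root of the oversampling ratio. They reach exponential decay in the number of bits after a further encoding step, and [7] reaches it through adaptive thresholds. Those methods are efficient and apply to all low rank matrices of bounded norm. However, they quantize dense linear measurements and use decoders designed for them. Theorem 1 quantizes the entries themselves and uses only the truncated SVD.

The results on random vector balancing [5, 21] have exponents of the same form as ours, namely the number of signs divided by the dimension. They address problems like that of a single row in our Example. They do not apply to the vectors $\Pi E_{ij}$, which are all determined by $U$ and $V$. Theorem 4 takes the place of independence.

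## 7 Practical Considerations

Once $\widehat A$ is known, it can be used exactly as in [1]. Orthogonal or Lanczos iteration runs on a matrix with one bit per entry, and under Theorem 1 its limit agrees with $A_k$ to $\Omega(m/k)$ bits.

Finding $\widehat A$ is a different matter. Our construction uses $U$ and $V$, and we have no efficient way to sample from the reweighted law in Lemma 9. Even a single row is an instance of random subset sum at exponential precision. Theorem 1 thus describes what sign matrices can represent, while the polynomial time guarantee that we prove is that of Theorem 3.

We have not optimized the exponent $1/250$, and we do not determine the constant in $2^{-\Theta(m/k)}$. When $\|A\|_\infty/b$ is small, counting parameters suggests an optimal error of $b\,2^{-(1+o(1))mn/(k(m+n))}$. Whether sign matrices attain it remains open.

## References

[1] D. Achlioptas and F. McSherry, *Fast computation of low-rank matrix approximations*, J. ACM **54** (2007), no. 2.

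[2] N. Bansal, D. Dadush, S. Garg, and S. Lovett, *The Gram–Schmidt walk: a cure for the Banaszczyk blues*, Proc. STOC, 2018; arXiv:1708.01079, Theorem 1.3.

[3] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, *Exponential decay of reconstruction error from binary measurements of sparse signals*, IEEE Trans. Inform. Theory **63** (2017).

[4] E. R. Canfield, C. Greenhill, and B. D. McKay, *Asymptotic enumeration of dense 0–1 matrices with specified line sums*, J. Combin. Theory Ser. A **115** (2008).

[5] K. Costello, *Balancing Gaussian vectors*, Israel J. Math. **172** (2009).

[6] M. Davenport, Y. Plan, E. van den Berg, and M. Wootters, *1-bit matrix completion*, Inf. Inference **3** (2014).

[7] S. Foucart and R. Lynch, *Recovering low-rank matrices from binary measurements*, Inverse Probl. Imaging **13** (2019).

[8] C. Franks and M. Saks, *On the discrepancy of random matrices with many columns*, Random Structures Algorithms **57** (2020).

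[9] A. K. Gupta and D. K. Nagar, *Matrix Variate Distributions*, Chapman & Hall/CRC, 2000.

[10] C. S. Güntürk, *One-bit sigma-delta quantization with exponential accuracy*, Comm. Pure Appl. Math. **56** (2003).

[11] C. Harshaw, F. Sävje, D. Spielman, and P. Zhang, *Balancing covariates in randomized experiments with the Gram–Schmidt walk design*, J. Amer. Statist. Assoc. **119** (2024).

[12] R. Hoberg and T. Rothvoss, *A Fourier-analytic approach for the discrepancy of random set systems*, Proc. SODA, 2019.

[13] J. Kahn, J. Komlós, and E. Szemerédi, *On the probability that a random ±1-matrix is singular*, J. Amer. Math. Soc. **8** (1995).

[14] N. Karmarkar, R. Karp, G. Lueker, and A. Odlyzko, *Probabilistic analysis of optimum partitioning*, J. Appl. Probab. **23** (1986).

[15] G. Kuperberg, S. Lovett, and R. Peled, *Probabilistic existence of regular combinatorial structures*, Geom. Funct. Anal. **27** (2017).

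[16] G. Lueker, *Exponentially small bounds on the expected optimum of the partition and subset sum problems*, Random Structures Algorithms **12** (1998).

[17] E. Lybrand and R. Saab, *Quantization for low-rank matrix recovery*, Inf. Inference **8** (2019); arXiv:1709.09803.

[18] S. O'Rourke, V. Vu, and K. Wang, *Matrices with Gaussian noise: optimal estimates for singular subspace perturbation*, arXiv:1803.00679.

[19] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. **18** (2013).

[20] J. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. **12** (2012).

[21] P. Turner, R. Meka, and P. Rigollet, *Balancing Gaussian vectors in high dimension*, Proc. COLT, 2020.

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[23] P.-Å. Wedin, *Perturbation bounds in connection with singular value decomposition*, BIT **12** (1972).
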